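\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Kh}{\hat K}
\newcommand{\Kt}{\tilde K}
\newcommand{\Thh}{\hat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\convD}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}

\title{A Short Pathwise Proof of the Exact Asymptotics for\\
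Linear Quadratic Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Janson gave exact limits for the Gram matrix, regret, estimation error, and prediction error of a noisy certainty equivalent controller, by a long argument built on finite-sample identification bounds. We derive all four limits in a few pages from one supermartingale estimate. The key step shows that, once the controller's safety reset stops firing, the error in its feedback is negligible next to its exploration noise, path by path. The argument also shows that the original statement needs a correction: in a two-dimensional example the reset fires forever with positive probability, and the Gram matrix limit is false. Our proof covers every instance in which that limit is true, and upgrades it to almost sure convergence. If each reset is held for a growing number of steps, as Lu and Mo proposed, the proof covers every stabilizable system.
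\end{abstract}

\section{Introduction}

\subsection{Problem statement}

In linear quadratic adaptive control (LQAC), a controller must steer the system
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad
\varepsilon_t\overset{\text{iid}}{\sim}\calN(0,\sigma^2I_n),\quad \sigma>0,
\end{equation}
without knowing $\Theta=[A,B]$. Here $x_t\in\R^n$ is the state and $u_t\in\R^d$ is the control. Given positive definite $Q$ and $R$, the average cost and average regret of a controller $U$ are
\[
\mathcal J(U,T)=\frac1T\sum_{t=1}^T\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr),
\qquad
\mathcal R(U,T)=\mathcal J(U,T)-\mathcal J(U^*,T),
\]
where $U^*$ is the optimal feedback $u_t=Kx_t$ for known $\Theta$.

\citet{WJ21} study a controller that estimates $\Theta$ by least squares at every step. Their main theorem identifies a deterministic matrix $D_t$ such that the Gram matrix
\[
G_t=\sum_{i=0}^{t-1}z_iz_i^\top,\qquad z_i=\begin{bmatrix}x_i\\u_i\end{bmatrix},
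\]
satisfies $D_t^{-1}G_tD_t^{-\top}\to I_{n+d}$ in probability. Their central limit theorems and confidence regions rest on this limit. The difficulty is that $G_t$ grows at two different speeds, and in the slow directions the exploration noise competes with the controller's own estimation error. Our aim is a proof that is short and starts from first principles.

\subsection{Our contribution}

\paragraph{A short proof of the four limit theorems.}
Write the exploration noise as $s_tw_t$, with $w_t$ standard normal. We show that if the safety reset fires only finitely often, then almost surely
\begin{equation}\label{eq:keyintro}
u_t=Kx_t+s_t\bigl(w_t+o(1)\bigr).
\end{equation}
This takes one supermartingale estimate and one bound on the least-squares error, which we use twice. Given \eqref{eq:keyintro}, the Gram matrix limit follows from the law of large numbers and a Lyapunov equation, and each of the other three limits takes one or two paragraphs. We need no small-ball condition, finite-sample identification theorem, moment bound on the state, or product of random matrices. The Gram matrix and regret limits come out almost surely.

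\paragraph{A necessary correction.}
Wang and Janson state their theorem for every stabilizable system and every stabilizing fallback gain. We do not prove that literal statement, because it is false (Proposition~\ref{prop:counter}). For their unmodified algorithm, over their whole parameter range, we prove that the Gram matrix limit holds \emph{if and only if} the resets stop almost surely. We also give a deterministic criterion for this, which covers both systems they simulate. Thus no true instance of the theorem is lost. When resets are held for a growing number of steps, we obtain all four limits under stabilizability alone.

\subsection{Related work}

The only earlier derivation of these exact limits that we know is that of \citet{WJ21}. It passes through the small-ball theorem of \citet{SMTJR18}, as used by \citet{DMMRT18}, and the Riccati perturbation bounds of \citet{MTR19}. It then expands the state in products of closed-loop matrices and estimates the resulting triple sums. Later analyses of stepwise controllers \citep{WJ22,JP22,LM23} establish rates, but not exact limits.

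Two lines of work are closest to ours. \citet{JP22} bound a Gram matrix from below by a self-normalized martingale inequality, and we use their idea. \citet{LM21,LM23} observed that switching between a learned gain and a fallback gain can cause oscillation, introduced a holding time to prevent it, and noted that the argument of Wang and Janson requires commuting closed-loop matrices. Section~\ref{sec:review} gives the sources of the individual steps.

\subsection{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A matrix is \emph{stable} if its spectral radius is below one. The following assumption is in force throughout.

\begin{assumption}[Stability]
The controller is given a gain $K_0$ for which $L_0=A+BK_0$ is stable.
\end{assumption}

For a stabilizable pair $(A,B)$ and $Q,R\succ0$, the Riccati equation
\begin{equation}\label{eq:dare}
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
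\end{equation}
has exactly one positive definite solution \citep{Kucera72}. Put
\begin{equation}\label{eq:gain}
\Gamma=R+B^\top PB,\qquad K=-\Gamma^{-1}B^\top PA,\qquad L=A+BK,
\end{equation}
and $|x|_P^2=x^\top Px$. Completing the square in \eqref{eq:dare} gives, for all $x$ and $u$,
\begin{equation}\label{eq:square}
x^\top Qx+u^\top Ru=(u-Kx)^\top\Gamma(u-Kx)+|x|_P^2-|Ax+Bu|_P^2 .
\end{equation}
Taking $u=Kx$ shows that $L$ is a strict contraction for $|\cdot|_P$, so $L$ is stable.

\section{Algorithm}

Let $w_t\sim\calN(0,I_d)$ be i.i.d.\ and independent of the system noise. The exploration noise is $\eta_t=s_tw_t$, where $s_0=s_1=\tau>0$ and, for $t\ge2$,
\[
s_t^2=\tau^2t^{\beta-1}\log^\alpha t,\qquad
S_t:=\frac{t\,s_t^2}{\beta}=\frac{\tau^2}{\beta}\,t^\beta\log^\alpha t .
\]
We allow all the exponents treated by Wang and Janson, including those in their appendix: $\beta=1/2$ with $\alpha>3/2$; $\beta\in(1/2,1)$ with any $\alpha$; and $\beta=1$ with $\alpha\le0$. In every case
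\begin{equation}\label{eq:range}
\sum_{i<t}s_i^2\sim S_t,\qquad S_t=O(t),\qquad t\log^3t=o(S_t^2).
\end{equation}
Also $s_t^2$ and $S_t/t$ have a common limit $s_\infty^2$, which is $\tau^2$ if $(\beta,\alpha)=(1,0)$ and $0$ otherwise.

Let $\Thh_t=[\hat A_t,\hat B_t]$ minimize $\sum_{i<t}|x_{i+1}-\Theta'z_i|^2$ over $\Theta'$, with ties broken by a fixed measurable rule. Algorithm~\ref{alg} has a holding time $h_t$ as an extra input, so that one proof serves two controllers. The choice $h_t\equiv1$ is exactly the algorithm of Wang and Janson, and we call it the \emph{original rule}.

\begin{algorithm}[ht]
\caption{Noisy certainty equivalent control with safety resets}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $K_0$, $C_x>0$, $C_K>\|K\|$, noise levels $s_t$, deterministic integers $h_t\ge1$.
\STATE For $t=0,1$, put $\Kh_t=K_0$ and apply $u_t=\Kh_tx_t+\eta_t$.
\FOR{$t=2,3,\dots$}
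\STATE If $\Thh_{t-1}$ is stabilizable, let $\Kt_t$ be its gain from \eqref{eq:dare}--\eqref{eq:gain}. Otherwise let $\Kt_t=K_0$.
\STATE Unless an earlier reset has already fixed $\Kh_t$, call $t$ a \emph{test time} and proceed as follows. If $|x_t|>C_x\log t$ or $\|\Kt_t\|>C_K$, \emph{reset} by putting $\Kh_t=\dots=\Kh_{t+h_t-1}=K_0$. Otherwise put $\Kh_t=\Kt_t$.
\STATE Apply $u_t=\Kh_tx_t+\eta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Other update schedules]\label{rem:schedule}
All results remain valid if $\Kt_t$ is computed from $\Thh_{r(t)}$, where $r(t)\le t$ is deterministic and $\liminf r(t)/t>0$. The schedule enters the proof only through \eqref{eq:Krate}. This covers logarithmically frequent updates. It also covers $r(t)=t$, which Wang and Janson left open.
\end{remark}

\section{Theoretical results}

Theorems~\ref{thm:gram}--\ref{thm:pred} correspond, in order, to the four theorems in Section~3 of the arXiv version of \citet{WJ21}. In our notation their normalizing matrix is
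\[
D_t=\begin{bmatrix}I_n&0\\K&I_d\end{bmatrix}
\begin{bmatrix}(t\Sigma_t)^{1/2}&0\\0&S_t^{1/2}I_d\end{bmatrix},
\qquad
\Sigma_t=\sum_{p\ge0}L^p\Bigl(\sigma^2I_n+\frac{S_t}{t}BB^\top\Bigr)(L^p)^\top .
\]
(Their $C_t$ equals $t^{1-\beta}\log^{-\alpha}(t)\,\Sigma_t$.) With $W=\sigma^2I_n+s_\infty^2BB^\top$, we have
\[
\Sigma_t\to\Sigma:=\sum_{p\ge0}L^pW(L^p)^\top\succ0 .
\]
Let $\calE$ be the event that only finitely many resets occur.

\begin{thm}[Gram matrix]\label{thm:gram}
Almost surely on $\calE$,
\begin{equation}\label{eq:gram}
D_t^{-1}G_tD_t^{-\top}\to I_{n+d}.
\end{equation}
Under the original rule, almost surely off $\calE$, we have $\liminf_t|x_t|/\log t>0$ and $\|D_t^{-1}G_tD_t^{-\top}\|\to\infty$. For that rule, therefore, \eqref{eq:gram} holds in probability if and only if $\PP(\calE)=1$, and it then holds almost surely.
\end{thm}

To decide whether resets stop, we look at the closed loop without noise. An \emph{orbit} is a sequence $(y_k)$ in $\R^n$ such that, for each $k$, either $|y_k|\le1$ and $y_{k+1}=Ly_k$, or $|y_k|\ge1$ and $y_{k+1}=L_0y_k$.

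\begin{prop}[Resets stop]\label{prop:stop}
We have $\PP(\calE)=1$ in each of the following cases:
\begin{enumerate}
\item[(a)] the original rule is used, and every orbit tends to $0$;
\item[(b)] $h_t\to\infty$, however slowly, with no further condition on the system.
\end{enumerate}
\end{prop}

Both results are proved in Appendix~\ref{app:gram}. The condition in (a) holds if $L$ and $L_0$ commute, as they do when $n=1$, or if they are strict contractions in a common norm. It also holds for every stabilizing $K_0$ if $\|L\|<1$, because an orbit that uses $L$ once then uses $L$ forever.

Both systems simulated by Wang and Janson have $\|L\|<1$. In the stable one, their reported gain gives $\|L\|_F<0.9$. In the unstable one, $L=(I+P)^{-1}A$ with $P\succeq10I$ and $\|A\|\le6$.

\subsection{Parametric expressions}

\begin{thm}[Regret]\label{thm:regret}
Almost surely on $\calE$,
\[
\frac{\mathcal R(U,T)}{\tau^2\beta^{-1}\Tr(B^\top PB+R)\,T^{\beta-1}\log^\alpha T}\to1 .
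\]
\end{thm}

\begin{thm}[Estimation error]\label{thm:clt}
If $\PP(\calE)=1$, then
\[
\vect\bigl((\Thh_t-\Theta)D_t\bigr)\convD\calN(0,\sigma^2I_{n(n+d)}).
\]
\end{thm}

\begin{thm}[Prediction error]\label{thm:pred}
If $\PP(\calE)=1$, then
\[
\frac{\sqrt t\,(\Thh_t-\Theta)z_t}{\sigma\,(x_t^\top\Sigma^{-1}x_t+\beta|w_t|^2)^{1/2}}
\convD\calN(0,I_n).
\]
\end{thm}

The proofs are in Appendices~\ref{app:regret}, \ref{app:clt} and~\ref{app:pred}.

\subsection{Observable expressions}

Replacing $D_tD_t^\top$ by $G_t$ gives the statistics behind the confidence and prediction regions of Wang and Janson. The proof is at the end of Appendix~\ref{app:pred}.

\begin{corr}\label{cor:obs}
If $\PP(\calE)=1$, then
\[
\Tr\bigl((\Thh_t-\Theta)G_t(\Thh_t-\Theta)^\top\bigr)\convD\sigma^2\chi^2_{n(n+d)},
\qquad
\frac{(\Thh_t-\Theta)z_t}{\sigma\,(z_t^\top G_t^{-1}z_t)^{1/2}}\convD\calN(0,I_n).
\]
\end{corr}

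\section{A counterexample}

The reset threshold grows like $\log t$, while the noise is only $O(\sqrt{\log t})$. So if switching between $L$ and $L_0$ sustains an oscillation at the scale of the threshold, the noise may never break it.

\begin{prop}\label{prop:counter}
Let $n=d=2$, $B=Q=R=I_2$, and
\[
A=\begin{bmatrix}0&0\\16&0\end{bmatrix},\qquad
K_0=\begin{bmatrix}0&1/4\\-14&0\end{bmatrix}.
\]
Then $A+BK_0$ is stable, but the original rule has $\PP(\calE)<1$ for every $\sigma>0$ and every admissible choice of its other inputs. In particular, \eqref{eq:gram} does not hold in probability. The conclusion of Theorem~\ref{thm:regret} also fails in probability, and for $\beta<1$ so does the conclusion of Theorem~\ref{thm:clt}.
\end{prop}

The proof is in Appendix~\ref{app:counter}, and none of the preceding results depends on it. The step of \citet{WJ21} that breaks down is in Appendix~G.3 of the arXiv version. There a product of closed-loop matrices is bounded by collecting the fallback factors and the learned factors separately. In our example $L$ and $L_0$ are both stable, while $L_0L$ has the eigenvalue $2$.

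\section{Detailed review of related work}\label{sec:review}

\paragraph{Self-normalized martingales.}
The first bound in Lemma~\ref{lem:mart} goes back to \citet{LW82}. We prove it by the method of mixtures \citep{PKL04,APS11}. The second bound is an almost sure form of the decomposition of \citet{JP22}. We apply it to the system noise and to the exploration noise separately, which lets $\Kh_t$ depend on $x_t$, as it does through the reset.

\paragraph{Safe switching.}
Bounding the state by viewing the learned feedback as a disturbance of the fallback loop is taken from \citet{LM23}. The growing holding time is from \citet{LM21}, who also simulate an oscillating noise-free switched system. Proposition~\ref{prop:counter} adds that such an oscillation can last forever in the actual adaptive loop, with Gaussian noise, a growing threshold, and a gain learned from data. We have not found this, or the equivalence in Theorem~\ref{thm:gram}, in earlier work.

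\paragraph{Limit theory.}
The limiting expressions are those of \citet{WJ21}. So are the coordinates $(x,u-Kx)$ and the idea of discarding the last $O(\log t)$ observations in Theorem~\ref{thm:pred}. Their regret proof also telescopes $|x_t|_P^2$, following \citet{FGKM18}. Obtaining a sample covariance from a Lyapunov equation is classical for autoregressions. Our characteristic function argument is the conditionally Gaussian case of the usual martingale central limit theorem; see \citet{AK92} for general regression versions. Applying the implicit function theorem to Riccati equations is also classical \citep{Delchamps84}.

\section{Discussion}

The exact asymptotics reduce to the pathwise identity \eqref{eq:keyintro}, and the only obstruction to that identity is a reset that never stops firing. Two questions remain outside the argument.
\begin{enumerate}
\item \textbf{Less exploration.} The last condition in \eqref{eq:range} is what makes the feedback error $o(s_t)$. We do not treat $\beta=1/2$, $\alpha=0$, where the two are expected to be of the same order.
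\item \textbf{Quantitative statements.} Our constants depend on the sample path, so we obtain no finite-sample bounds. We also give no numerical lower bound for $1-\PP(\calE)$ in Proposition~\ref{prop:counter}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
\emph{Advances in Neural Information Processing Systems}, 24, 2011.

\bibitem[Anderson and Kunitomo(1992)]{AK92}
T.~W. Anderson and N.~Kunitomo.
Asymptotic distributions of regression and autoregression coefficients with martingale difference disturbances.
\emph{Journal of Multivariate Analysis}, 40:221--243, 1992.

\bibitem[Dean et~al.(2018)]{DMMRT18}
S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu.
Regret bounds for robust adaptive control of the linear quadratic regulator.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

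\bibitem[de~la Pe\~na et~al.(2004)]{PKL04}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32:1902--1933, 2004.

\bibitem[Delchamps(1984)]{Delchamps84}
D.~F. Delchamps.
Analytic feedback control and the algebraic Riccati equation.
\emph{IEEE Transactions on Automatic Control}, 29:1031--1033, 1984.

\bibitem[Fazel et~al.(2018)]{FGKM18}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi.
Global convergence of policy gradient methods for the linear quadratic regulator.
\emph{International Conference on Machine Learning}, 2018.

\bibitem[Jedra and Proutiere(2022)]{JP22}
Y.~Jedra and A.~Proutiere.
Minimal expected regret in linear quadratic control.
\emph{International Conference on Artificial Intelligence and Statistics}, 10234--10321, 2022. arXiv:2109.14429.

\bibitem[Ku\v{c}era(1972)]{Kucera72}
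V.~Ku\v{c}era.
The discrete Riccati equation of optimal control.
\emph{Kybernetika}, 8:430--447, 1972.

\bibitem[Lai and Wei(1982)]{LW82}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem[Lu and Mo(2021)]{LM21}
Y.~Lu and Y.~Mo.
Safe linear-quadratic dual control with almost sure performance guarantee.
arXiv:2103.13278, 2021.

\bibitem[Lu and Mo(2023)]{LM23}
Y.~Lu and Y.~Mo.
Almost surely $\sqrt T$ regret bound for adaptive LQR.
arXiv:2301.05537, 2023.

\bibitem[Mania et~al.(2019)]{MTR19}
H.~Mania, S.~Tu, and B.~Recht.
Certainty equivalence is efficient for linear quadratic control.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem[Simchowitz et~al.(2018)]{SMTJR18}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht.
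Learning without mixing: towards a sharp analysis of linear system identification.
\emph{Conference on Learning Theory}, 2018.

\bibitem[Wang and Janson(2021)]{WJ21}
F.~Wang and L.~Janson.
Exact asymptotics for linear quadratic adaptive control.
\emph{Journal of Machine Learning Research}, 22(265):1--112, 2021. arXiv:2011.01364 (November 2020).

\bibitem[Wang and Janson(2022)]{WJ22}
F.~Wang and L.~Janson.
Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics.
arXiv:2202.05799, 2022.

\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Notation}

Limits and the symbols $O$ and $o$ are meant almost surely. Their constants, and the constants $C,c>0$, may depend on the sample path but not on $t$. For vector sequences $f$ and $g$, put
\[
\ip fg_t=\sum_{i<t}f_ig_i^\top,\qquad \|f\|_t^2=\sum_{i<t}|f_i|^2 .
\]
Thus $G_t=\ip zz_t$, and $\|\ip fg_t\|\le\|f\|_t\|g\|_t$ by Cauchy--Schwarz. Define
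\[
\delta_t=(\Kh_t-K)x_t,\qquad
v_t=u_t-Kx_t=\eta_t+\delta_t,\qquad
e_t=\varepsilon_t+B\eta_t,
\]
so that
\begin{equation}\label{eq:loop}
x_{t+1}=Lx_t+e_t+B\delta_t .
\end{equation}

We say that $f$ \emph{precedes} $\xi$ if, for some filtration $(\calF_i)$, each $f_i$ is $\calF_i$-measurable and each $\xi_i$ is $\calF_{i+1}$-measurable and independent of $\calF_i$. The noises are drawn in the order $w_0,\varepsilon_0,w_1,\varepsilon_1,\dots$. Hence $z$ precedes $\varepsilon$, and $(x_i,\Kh_ix_i)$ precedes both $\eta$ and $e$.

\subsection{Three elementary facts}

\paragraph{(F1) Noise.}
Gaussian tails and Borel--Cantelli give $|\varepsilon_t|+|\eta_t|=O(\sqrt{\log t})$. Moreover,
\[
\ip\varepsilon\varepsilon_t=\sigma^2tI_n+O(\sqrt t\log t),\qquad
\ip ee_t/t\to W,\qquad
\ip\eta\eta_t/S_t\to I_d .
\]
These are sums of independent terms. The first claim follows from the law of the iterated logarithm, and the others from Kolmogorov's strong law. For the last one, note that $\sum s_i^4/S_i^2=\beta^2\sum i^{-2}<\infty$.

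\paragraph{(F2) Stable matrices.}
If $M$ is stable, then $\|M^p\|$ decays geometrically. Hence $y_{t+1}=My_t+O(\log^\gamma t)$, with $\gamma>0$, implies $y_t=O(\log^\gamma t)$. Also, the linear map $X\mapsto X-MXM^\top$ has the inverse $Y\mapsto\sum_{p\ge0}M^pY(M^p)^\top$.

\paragraph{(F3) The gain is locally Lipschitz.}
Move both sides of \eqref{eq:dare} to the left. The derivative of the resulting expression in $P$, at the true solution, is $X\mapsto X-L^\top XL$, which is invertible by (F2). By the implicit function theorem, the equation for $\Theta'$ near $\Theta$ has a solution near $P$ that is smooth in $\Theta'$. By continuity this solution is positive definite and its gain stabilizes $\Theta'$. So every $\Theta'$ near $\Theta$ is stabilizable, and by uniqueness its gain is $K+O(\|\Theta'-\Theta\|)$.

\section{The proof of Theorem~\ref{thm:gram} and Proposition~\ref{prop:stop}}\label{app:gram}

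\subsection{Proof outline}

Lemma~\ref{lem:mart} says that noise is nearly orthogonal to any sequence that precedes it. This gives a lower bound on $G_t$ and hence a bound on the estimation error (Lemma~\ref{lem:ls}). Using that bound twice gives \eqref{eq:keyintro} (Lemma~\ref{lem:key}), and we then read off the blocks of the Gram matrix. The last subsection treats the complement of $\calE$.

\subsection{One martingale estimate}

\begin{lemma}\label{lem:mart}
Let $\xi_i$ be centered Gaussian vectors with bounded, possibly singular, covariances. Suppose that $f$ precedes $\xi$ and $|f_t|=O(t)$. Then, uniformly over unit vectors $\theta$,
\begin{equation}\label{eq:orth}
|\ip{\theta^\top f}{\xi}_t|=O(\sqrt{\log t})\,\bigl(1+\|\theta^\top f\|_t\bigr).
\end{equation}
If $f_i$ and $\xi_i$ have the same dimension, then also
\begin{equation}\label{eq:excite}
\ip{f+\xi}{f+\xi}_t\succeq\ip\xi\xi_t-O(\log t)\,I .
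\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:orth}, treat each coordinate of $\xi$ separately and rescale, so that $\xi_i$ is scalar with variance at most $1$. Put $m_t=\ip f\xi_t$ and $V_t=I+\ip ff_t$. For each fixed $\lambda$, the process $\exp(\lambda^\top m_t-\frac12\|\lambda^\top f\|_t^2)$ is a nonnegative supermartingale starting at $1$. So is its average over $\lambda\sim\calN(0,I)$, which equals
\[
(\det V_t)^{-1/2}\exp\bigl(\tfrac12m_t^\top V_t^{-1}m_t\bigr).
\]
A nonnegative supermartingale is almost surely bounded. Therefore
\[
m_t^\top V_t^{-1}m_t\le\log\det V_t+O(1)=O(\log t),
\]
and \eqref{eq:orth} follows from $(\theta^\top m_t)^2\le(\theta^\top V_t\theta)(m_t^\top V_t^{-1}m_t)$.

For \eqref{eq:excite}, take a unit vector $\theta$ and put $r=\|\theta^\top f\|_t$. By \eqref{eq:orth} and minimization over $r$,
\[
\|\theta^\top(f+\xi)\|_t^2-\|\theta^\top\xi\|_t^2
\ge r^2-C\sqrt{\log t}\,(1+r)\ge-O(\log t).\qedhere
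\]
\end{proof}

\subsection{Convergence rate of the estimates}

Put $\mu_t=1+\|u\|_t^2/t$. The next lemma holds whether or not $\calE$ occurs.

\begin{lemma}\label{lem:ls}
We have $|z_t|=O(\log t)$, hence $\mu_t=O(\log^2t)$, and
\begin{equation}\label{eq:Krate}
\|\Thh_t-\Theta\|^2+\|\Kt_t-K\|^2=O\Bigl(\frac{\mu_t\log t}{S_t}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The state.}
The gains $\Kh_t$ are bounded, and $\Kh_t\ne K_0$ only when $|x_t|\le C_x\log t$. Therefore
\begin{equation}\label{eq:crude}
x_{t+1}=L_0x_t+B(\Kh_t-K_0)x_t+e_t=L_0x_t+O(\log t),
\end{equation}
and (F2) gives $|z_t|=O(\log t)$.

\emph{The smallest eigenvalue.}
Apply \eqref{eq:excite} first to $x_{i+1}=\Theta z_i+\varepsilon_i$, and then to $z_i=(x_i,\Kh_ix_i)+(0,\eta_i)$. By (F1), for large $t$ and all unit vectors $\theta=(a,b)\in\R^n\times\R^d$,
\[
t|a|^2\le C\|a^\top x\|_t^2,\qquad
S_t|b|^2\le C\bigl(\|\theta^\top z\|_t^2+\log t\bigr).
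\]
Since $a^\top x_i=\theta^\top z_i-b^\top u_i$, we also have $\|a^\top x\|_t^2\le2\|\theta^\top z\|_t^2+2t\mu_t|b|^2$. These three inequalities and $S_t=O(t)$ give
\[
1=|a|^2+|b|^2\le\frac{C\mu_t}{S_t}\bigl(\|\theta^\top z\|_t^2+\log t\bigr).
\]
As $\mu_t\log t/S_t\to0$, it follows that for large $t$
\begin{equation}\label{eq:lmin}
\min_{|\theta|=1}\|\theta^\top z\|_t^2\ge cS_t/\mu_t\to\infty .
\end{equation}

\emph{The error.}
Write a row of $\Thh_t-\Theta$ as $r\theta^\top$, with $r\ge0$ and $|\theta|=1$. Multiply that row of the normal equations $(\Thh_t-\Theta)G_t=\ip\varepsilon z_t$ by $\theta$. By \eqref{eq:orth} and \eqref{eq:lmin},
\begin{equation}\label{eq:normal}
r\,\|\theta^\top z\|_t^2\le|\ip{\theta^\top z}{\varepsilon}_t|
=O(\sqrt{\log t})\,\|\theta^\top z\|_t .
\end{equation}
Using \eqref{eq:lmin} again, $r^2=O(\mu_t\log t/S_t)$, which tends to $0$. Fact (F3) transfers this bound to $\Kt_t$. The delay in the update is harmless, since $\mu_{t'}/S_{t'}=O(\mu_t/S_t)$ for $ct\le t'\le t$.
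\end{proof}

\begin{lemma}\label{lem:key}
On $\calE$, we have $|z_t|=O(\sqrt{\log t})$ and $|\delta_t|^2=O(\log^3t/S_t)=o(s_t^2)$.
\end{lemma}

\begin{proof}
On $\calE$ we have $\Kh_t=\Kt_t$ for large $t$, so \eqref{eq:Krate} gives
\begin{equation}\label{eq:delta}
|\delta_t|^2=O\bigl(\mu_t|x_t|^2\log t/S_t\bigr).
\end{equation}
By Lemma~\ref{lem:ls} this is $O(\log^5t/S_t)$, so $\delta_t\to0$. Then \eqref{eq:loop} reads $x_{t+1}=Lx_t+O(\sqrt{\log t})$. By (F2), $|z_t|=O(\sqrt{\log t})$, and so $\mu_t=O(\log t)$. Putting these better bounds into \eqref{eq:delta} gives $|\delta_t|^2=O(\log^3t/S_t)$. By \eqref{eq:range} this is $o(S_t/t)=o(s_t^2)$.
\end{proof}

\subsection{Proving the limit \eqref{eq:gram}}

Work on $\calE$. The definition of $D_t$ gives
\begin{equation}\label{eq:coords}
D_t^{-1}z_i=\begin{bmatrix}(t\Sigma_t)^{-1/2}x_i\\S_t^{-1/2}v_i\end{bmatrix}.
\end{equation}
Since $\Sigma_t\to\Sigma\succ0$, it suffices to show that
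\begin{equation}\label{eq:blocks}
\ip xx_t/t\to\Sigma,\qquad
\ip vv_t/S_t\to I_d,\qquad
\ip xv_t=o(\sqrt{tS_t}).
\end{equation}
Lemma~\ref{lem:key} gives $\|\delta\|_t^2=o(S_t)$ and $\|z\|_t=O(\sqrt{t\log t})$. By \eqref{eq:orth}, therefore,
\begin{equation}\label{eq:cross}
\ip xe_t,\quad \ip x\eta_t,\quad \ip z\varepsilon_t\quad\text{are all }O(\sqrt t\log t).
\end{equation}

For the first block, note that $|\delta_i|\sqrt{\log i}\to0$. Hence \eqref{eq:loop} gives
\[
x_{i+1}x_{i+1}^\top=(Lx_i+e_i)(Lx_i+e_i)^\top+o(1).
\]
Average over $i<t$ and put $X_t=\ip xx_t/t$. The left side averages to $X_t+o(1)$, so \eqref{eq:cross} and (F1) give
\[
X_t-LX_tL^\top\to W .
\]
By (F2), $X_t\to\Sigma$. In particular, $\|x\|_t=O(\sqrt t)$.

The other two blocks follow from $v=\eta+\delta$, (F1), and Cauchy--Schwarz:
\begin{align*}
\|\ip vv_t-\ip\eta\eta_t\|&\le2\|\eta\|_t\|\delta\|_t+\|\delta\|_t^2=o(S_t),\\
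\|\ip xv_t\|&\le\|\ip x\eta_t\|+\|x\|_t\|\delta\|_t=o(\sqrt{tS_t}).
\end{align*}
This proves \eqref{eq:gram}.\qed

\subsection{When the resets stop}

We no longer assume $\calE$. Put $y_t=x_t/(C_x\log t)$ for $t\ge2$. By Lemma~\ref{lem:ls}, $y_t$ is bounded and $\Kt_t\to K$. In particular $\|\Kt_t\|<C_K$ eventually. Since $e_t=o(\log t)$,
\begin{equation}\label{eq:scaled}
y_{t+1}=o(1)+
\begin{cases}
Ly_t&\text{if $t$ is a test time and $|y_t|\le1$,}\\
L_0y_t&\text{otherwise.}
\end{cases}
\end{equation}
Choose $\rho<1$ with $|Ly|_P\le\rho|y|_P$ for all $y$. Choose $c>0$ so that $|y|_P\le c$ implies $|y|\le1$.

Suppose that $|y_t|_P\le c$ at a sufficiently late test time $t$. Then there is no reset at $t$, so $t+1$ is a test time, and $|y_{t+1}|_P\le\rho c+o(1)\le c$. By induction there are no more resets. Consequently,
\begin{equation}\label{eq:off}
\text{off $\calE$,}\qquad |y_t|_P>c\quad\text{at every sufficiently late test time.}
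\end{equation}

\begin{proof}[The rest of Theorem~\ref{thm:gram}]
Under the original rule every $t\ge2$ is a test time. Off $\calE$, \eqref{eq:off} therefore gives $\liminf|x_t|/\log t>0$, so $\|x\|_t^2/t\to\infty$. By \eqref{eq:coords}, the trace of $D_t^{-1}G_tD_t^{-\top}$ tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
In each case we show that a path outside $\calE$ cannot satisfy the almost sure statements above.

(a) Since $y_t$ is bounded, a diagonal argument gives times $t_m\to\infty$ such that $y_{t_m+k}\to\bar y_k$ for every $k\ge0$. By \eqref{eq:scaled}, $(\bar y_k)$ is an orbit. By \eqref{eq:off}, $|\bar y_k|_P\ge c$ for all $k$, contrary to the hypothesis.

(b) Let $t\to\infty$ along the reset times. Since $\sum_p\|L_0^p\|<\infty$, iterating \eqref{eq:scaled} gives $y_{t+h_t}=L_0^{h_t}y_t+o(1)\to0$. But $t+h_t$ is a test time, which contradicts \eqref{eq:off}.
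\end{proof}

\section{The proof of Theorem~\ref{thm:regret}}\label{app:regret}

Work on $\calE$. Sum \eqref{eq:square} along the trajectory, and use
$|x_{t+1}|_P^2=|\Theta z_t|_P^2+2\varepsilon_t^\top P\Theta z_t+|\varepsilon_t|_P^2$. This gives
\[
T\mathcal J(U,T)=\sum_{t=1}^T\bigl(v_t^\top\Gamma v_t+|\varepsilon_t|_P^2
+2\varepsilon_t^\top P\Theta z_t\bigr)+|x_1|_P^2-|x_{T+1}|_P^2 .
\]
By \eqref{eq:blocks}, (F1), \eqref{eq:cross} and Lemma~\ref{lem:key}, the right side equals
\[
S_T\Tr(\Gamma)\,(1+o(1))+T\sigma^2\Tr(P)+O(\sqrt T\log T).
\]
Under $U^*$ we have $v_t=0$, and the state is $O(\sqrt{\log t})$ by (F2). The same calculation gives $T\mathcal J(U^*,T)=T\sigma^2\Tr(P)+O(\sqrt T\log T)$, whether or not the two trajectories share their noise. Since $\sqrt T\log T=o(S_T)$ by \eqref{eq:range}, subtraction yields $T\mathcal R(U,T)\sim S_T\Tr(\Gamma)$.\qed

\section{The proof of Theorem~\ref{thm:clt}}\label{app:clt}

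Put $N_t=\sum_{i<t}\varepsilon_i(D_t^{-1}z_i)^\top$. For large $t$ the normal equations give
\begin{equation}\label{eq:Z}
Z_t:=(\Thh_t-\Theta)D_t=N_t\,\bigl(D_t^{-1}G_tD_t^{-\top}\bigr)^{-1}.
\end{equation}
By Theorem~\ref{thm:gram} and Slutsky's theorem, it suffices to find the limit law of $N_t$.

Fix $\Lambda\in\R^{n\times(n+d)}$. Then $\Tr(\Lambda^\top N_t)=\sum_{i<t}g_{t,i}^\top\varepsilon_i$, where $g_{t,i}=\Lambda D_t^{-1}z_i$. Theorem~\ref{thm:gram} gives $\sum_{i<t}|g_{t,i}|^2\to q:=\|\Lambda\|_F^2$. Let $\bar g_{t,i}=g_{t,i}$ if $\sum_{j\le i}|g_{t,j}|^2\le q+1$, and let $\bar g_{t,i}=0$ otherwise. With probability tending to one, this changes none of the terms. The truncated sequence still precedes $\varepsilon$, so successive conditioning gives
\[
\E\exp\Bigl(\mathrm i\sum_{i<t}\bar g_{t,i}^\top\varepsilon_i
+\frac{\sigma^2}2\sum_{i<t}|\bar g_{t,i}|^2\Bigr)=1 .
\]
The second sum is at most $q+1$ and tends to $q$. By bounded convergence,
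\[
\E\exp\bigl(\mathrm i\Tr(\Lambda^\top N_t)\bigr)\to\exp\bigl(-\sigma^2\|\Lambda\|_F^2/2\bigr).
\]
This is the characteristic function of a matrix $Z$ with independent $\calN(0,\sigma^2)$ entries.\qed

\section{The proof of Theorem~\ref{thm:pred} and Corollary~\ref{cor:obs}}\label{app:pred}

Let $k=\lceil\log t\rceil$, and define
\[
N_t'=\sum_{i<t-k}\varepsilon_i(D_t^{-1}z_i)^\top,\qquad
x_t'=\sum_{j=0}^{k-1}L^je_{t-1-j}.
\]
By Lemma~\ref{lem:key}, $N_t-N_t'=O(k\log t/\sqrt{S_t})\to0$. By \eqref{eq:loop} and the same lemma,
\[
x_t-x_t'=L^kx_{t-k}+\sum_{j=0}^{k-1}L^jB\delta_{t-1-j}\to0 .
\]
The matrix $N_t'$ depends only on noises with index below $t-k$, while $(x_t',w_t)$ depends only on the other noises. So the two are independent. Moreover, $(x_t',w_t)$ is centered Gaussian, and its covariance tends to $\operatorname{diag}(\Sigma,I_d)$.

Put $\zeta_t=(\Sigma^{-1/2}x_t,\sqrt\beta\,w_t)$. With \eqref{eq:Z}, these facts give $(Z_t,\zeta_t)\convD(Z,\zeta)$, where $\zeta$ is a nondegenerate Gaussian vector independent of $Z$. Since $t/S_t=\beta/s_t^2$ and $v_t/s_t=w_t+o(1)$, equation \eqref{eq:coords} gives $\sqrt t\,D_t^{-1}z_t=\zeta_t+o_p(1)$. The statistic in Theorem~\ref{thm:pred} is therefore
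\[
\frac{Z_t(\zeta_t+o_p(1))}{\sigma|\zeta_t|}\convD\frac{Z\zeta}{\sigma|\zeta|}.
\]
Conditionally on $\zeta$, the limit has law $\calN(0,I_n)$. This proves the theorem.

For the corollary, substitute $G_t=D_t(I+o(1))D_t^\top$. The first statistic becomes $\|Z_t\|_F^2+o_p(1)$. For the second, $t\,z_t^\top G_t^{-1}z_t=|\zeta_t|^2+o_p(1)$, so it has the limit just found.\qed

\section{The proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{A trap.}
Direct substitution gives $P=\operatorname{diag}(129,1)$ and $K=-A/2$. Thus
\[
L=\begin{bmatrix}0&0\\8&0\end{bmatrix},\qquad
L_0=\begin{bmatrix}0&1/4\\2&0\end{bmatrix},\qquad
L_0^2=\tfrac12I_2,\qquad
L_0L=\begin{bmatrix}2&0\\0&0\end{bmatrix},
\]
and $L_0$ is stable. Let $\calT=[\frac14,\infty)\times[-\frac14,\frac14]$, and take $y=(a,b)\in\calT$.
\begin{itemize}
\item If $|y|\le1$, then $|Ly|\ge2$ and $L_0Ly=(2a,0)$.
\item If $|y|>1$, then $a>\frac34$, so $|L_0y|>\frac32$, and $L_0^2y=y/2$.
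\end{itemize}
In both cases the first noise-free step has norm at least $\frac32$. The second lands in $\calT$, at distance at least $\frac18$ from its boundary. These margins absorb the errors in \eqref{eq:scaled}. So for large $t$, if \eqref{eq:scaled} holds for the two steps after time $t$, then
\begin{equation}\label{eq:trap}
y_t\in\calT\quad\Longrightarrow\quad
\text{there is a reset at $t+1$, and }y_{t+2}\in\calT .
\end{equation}

\paragraph{An auxiliary process that enters the trap.}
Run the same controller on a modified system. At each time $t=4,8,16,\dots$ for which $y_{t-2}\notin\calT$, \emph{kick} the state by setting
\[
x_t=(C_x\log t,\,0)^\top+\varepsilon_{t-1}.
\]
At all other times use \eqref{eq:model}. Then $x_{i+1}=\Theta z_i+\kappa_i+\varepsilon_i$, where $\kappa_i$ is determined before $\varepsilon_i$ is drawn and vanishes unless there is a kick at time $i+1$.

We check the three steps of Lemma~\ref{lem:ls} for this process. Recursion \eqref{eq:crude} holds between kicks, and each kick restarts it from a state of size $O(\log t)$. So $z_t$ and $\kappa_t$ are $O(\log t)$, and $\|\kappa\|_t^2=O(\log^3t)$. The proof of \eqref{eq:lmin} is unchanged, with $\Theta z_i+\kappa_i$ in place of $\Theta z_i$. The right side of \eqref{eq:normal} gains a term of at most $\|\kappa\|_t\|\theta^\top z\|_t$. Hence $\|\Thh_t-\Theta\|^2=O(\log^5t/S_t)\to0$, and \eqref{eq:scaled} holds at all steps other than kicks.

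Now let $t$ be a large power of $2$. If there is a kick at $t$, then $y_t=(1,0)+o(1)\in\calT$. If there is none, then $y_{t-2}\in\calT$, and \eqref{eq:trap} gives $y_t\in\calT$. By induction with \eqref{eq:trap}, the rescaled state lies in $\calT$ at all later even times, and there are no later kicks. So the auxiliary process almost surely has finitely many kicks and infinitely many resets.

\paragraph{Removing the kicks.}
Choose a deterministic $m$ such that, with positive probability, there is no kick after time $m$. Let
\[
H=(u_0,x_1,\dots,u_{m-1},x_m),\qquad \omega=(w_t,\varepsilon_t)_{t\ge m}.
\]
Under both the true and the auxiliary process, $H$ has a strictly positive Lebesgue density, namely a product of nondegenerate Gaussian conditional densities. Under both, $\omega$ is independent of $H$ and has the same law. The two laws of $(H,\omega)$ therefore have the same null sets.

Consider the set of pairs $(H,\omega)$ whose continuation by \eqref{eq:model} has infinitely many resets. It has positive probability under the auxiliary law, by the choice of $m$. It therefore has positive probability under the true law, which means $\PP(\calE)<1$.

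\paragraph{Failure of the limits.}
Return to the true process. Off $\calE$, Theorem~\ref{thm:gram} shows that the normalized Gram matrix diverges and that $\|x\|_t^2/t\to\infty$. Since $Q\succ0$, we also have $\mathcal R(U,T)\to\infty$ there.

Finally, let $\beta<1$ and suppose that the conclusion of Theorem~\ref{thm:clt} holds. Then
\[
F_t:=\hat A_t-A+(\hat B_t-B)K=O_p(t^{-1/2}).
\]
A square Gaussian matrix is almost surely invertible, so the reciprocal of the smallest singular value of $\hat B_t-B$ is $O_p(\sqrt{S_t})$. Now use
\[
(\hat B_t-B)v_i=(\Thh_t-\Theta)z_i-F_tx_i .
\]
By \eqref{eq:normal}, $\|(\Thh_t-\Theta)z\|_t=O(\sqrt{\log t})$, and by Lemma~\ref{lem:ls}, $\|x\|_t=O(\sqrt t\log t)$. Hence $\|v\|_t=O_p(\sqrt{S_t}\log t)=o_p(\sqrt t)$. Unrolling $x_{i+1}=Lx_i+Bv_i+\varepsilon_i$ gives
\[
\|x\|_t\le\Bigl(\sum_{p\ge0}\|L^p\|\Bigr)
\bigl(|x_0|+\|Bv\|_t+\|\varepsilon\|_t\bigr)=O_p(\sqrt t).
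\]
This is impossible, because $\|x\|_t^2/t\to\infty$ with positive probability.\qed

\end{document}
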